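\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\bbm}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\BD}{\mathrm{BD}}

\begin{document}

\title{A short proof of contraction guarantees for neural network based control via test vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the main result of Yin, De Persis, Jayawardhana and S\'anchez Escalonilla Plaza on neural network (NN) based control. The result concerns a Neural Ordinary Differential Equation (NODE) with incrementally sector bounded activations. Each of four matrix inequalities, two for analysis and two for feedback design, makes the NODE contractive. Each also bounds the distance of the true system from an unknown equilibrium, provided that the trajectory and the equilibrium lie in the region where the sector and approximation bounds hold. The first inequality is classically handled by evaluating it at one vector. We show that one explicit vector also suffices for each of the other three, and we recover the original constants with no Schur complement, Riccati inequality or external theorem. The multilayer design inequality requires a sign condition that the original statement omits. This condition is automatic for the nonnegative sectors of tanh networks used in the original work, and an example shows that the statement is false without it.
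\end{abstract}

\section{Introduction}

When the drift of a control system is known only through data, it can be replaced by a trained neural network (NN). The resulting model is a Neural Ordinary Differential Equation (NODE) \cite{chen}. Two questions then arise: 1. Which conditions on the weights force the solutions of the model to approach one another, and what do they imply for the true system? 2. How can these conditions be enforced by feedback? Yin \emph{et al.} answer both in their main result \cite[Sec.~III]{yin}. It consists of a basic matrix inequality, a convex variant, and two linear matrix inequalities (LMIs) for controller design, together with trajectory estimates that follow from any of the four.

Contraction analysis \cite{lohmiller,bullo} suits these questions because it compares solutions with each other and needs no knowledge of an equilibrium. For a linear system in feedback with a static nonlinearity, contraction conditions are derived from incremental quadratic constraints in \cite{dalto}. In \cite{giaccagli}, LMIs of this kind are used for feedback design. In \cite{davydov,shima}, such conditions are shown to be necessary as well, if contraction is required for a whole class of nonlinearities. The effect of a bounded perturbation is also classical; see \cite[Sec.~I.10]{hairer} and \cite[Ch.~3]{bullo}. The same tools have been applied to feedforward NNs in \cite{hashemi}, to NODEs in \cite{martinelli}, and to recurrent NNs in \cite{gokhale}.

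We know of two routes to the result of \cite{yin}. The original one treats single-layer and multilayer networks separately. For the single-layer design LMI it takes three Schur complements and matches two Riccati expressions. For the multilayer design LMI it carries a Schur complement and a congruence through nine displayed block matrix relations. The second route assembles general results: an incremental multiplier lemma and a Lur'e criterion \cite[Lems.~1 and~2]{gokhale}, the incremental input-to-state stability theorem \cite[Ch.~3]{bullo}, and Schur complements and congruences as in \cite{shima}. It shortens the analysis by citation. However, the design LMIs of \cite{yin} differ from those of \cite{shima}, so they must still be converted to the basic inequality. That conversion is the longest part of the original proof.

In this paper, we remove that conversion. The Schur complements serve to eliminate auxiliary and hidden-layer variables, which is more than a sufficient condition requires. We keep the hidden-layer variables, leave each sector term as a product of two factors, and evaluate each LMI at one test vector. The single-layer design theorem then follows by regrouping four scalar products, and the multilayer one by comparing a single term. One scalar argument, valid at every depth, gives all the trajectory estimates. As in \cite{yin}, these hold while the trajectories stay in the region where the sector and approximation bounds are valid. The multilayer design theorem needs a sign condition, which holds for nonnegative sectors and cannot be dropped (Remark~\ref{rem:sign}).

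Several ingredients are not ours. Evaluating the basic inequality at the increments of the network is the easy direction of the S-procedure, used in \cite{dalto,davydov,gokhale,yin}. That step takes one line, and we do not claim to improve it. The variables $S=P^{-1}$, $Y=HS$ are standard \cite{boyd}, and subtracting the lower sector slope is the usual loop transformation \cite[Ch.~7]{khalil}. Our single-layer test vector makes explicit a symmetry of the type expressed by the dualization lemma; see \cite[Lem.~10]{holicki}. The contribution is the choice of test vectors and the resulting short proof of the complete result.

Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:main} contains the statements and their proofs. Section~\ref{sec:ex} gives two examples, and Section~\ref{sec:con} concludes.

\section{Preliminaries and problem formulation}\label{sec:pre}

\emph{Notation.} We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_P=(x^\top Px)^{1/2}$ for positive definite $P$. Inequalities between symmetric matrices are meant in the semidefinite order. A block diagonal matrix is written $\BD(\cdot)$, a block determined by symmetry is written $\ast$, and $(\xi_0,\dots,\xi_k)$ is a stacked column vector.

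Let $\dot x=f(x)+gu$, with $x\in\mathbb R^n$ and a constant matrix $g$. On a set $\mathcal D\subseteq\mathbb R^n$, write the drift as
\[
f(x)=Ax+W^{k+1}w^k(x)+b^{k+1}+\varepsilon(x).
\]
Here $\varepsilon$ is the approximation error, and the $k\ge1$ hidden layers are
\begin{equation}\label{eq:nn}
w^0(x)=x,\qquad w^i(x)=\phi^i\big(W^iw^{i-1}(x)+b^i\big)\in\mathbb R^{m_i},\quad i=1,\dots,k.
\end{equation}
Each $\phi^i$ applies one scalar activation function to each coordinate.

\begin{definition}[Incremental sector bound]
A neuron with activation $\varphi$ has the incremental sector bound $[\alpha,\beta]$ on $\mathcal D$, where $\alpha\le\beta$, if
\begin{equation}\label{eq:sector}
\big(\varphi(v)-\varphi(v')-\alpha(v-v')\big)\big(\beta(v-v')-\varphi(v)+\varphi(v')\big)\ge0
\end{equation}
for any two inputs $v,v'$ that the neuron receives as $x$ ranges over $\mathcal D$.
\end{definition}

We assume throughout that every neuron has such a bound. Let $K_1^i$ and $K_2^i$ be the diagonal matrices of lower and upper bounds in layer $i$. For $j=1,2$, put $Q_j^i=K_j^iW^i$ and $Q_j=\BD(Q_j^1,\dots,Q_j^k)$.

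Apply the feedback $u=Hx+W_uw^k(x)+b_u$, and set
\[
A_H=A+gH,\qquad W=W^{k+1}+gW_u,\qquad F(x)=A_Hx+Ww^k(x)+b^{k+1}+gb_u.
\]
The NODE and the true system are, respectively,
\begin{align}
\dot x&=F(x),\label{eq:node}\\
\dot x&=F(x)+\varepsilon(x).\label{eq:true}
\end{align}
The autonomous case is $H=0$, $W_u=0$, $b_u=0$. In \cite{yin}, $W_u$ is chosen to minimize the norm of $W$. Any choice is allowed here.

For $\xi=(\xi_0,\dots,\xi_k)$ with $\xi_0\in\mathbb R^n$ and $\xi_i\in\mathbb R^{m_i}$, define selection matrices by
\[
U_1\xi=(\xi_0,\xi_k),\qquad U_2\xi=(\xi_0,\dots,\xi_{k-1},\xi_1,\dots,\xi_k).
\]
Both are the identity when $k=1$. The conditions of \cite{yin} are built on the matrix
\[
M=U_1^\top\bbm{A_H^\top P+PA_H&PW\\ \ast&0}U_1+U_2^\top\bbm{-2Q_1^\top Q_2&Q_1^\top+Q_2^\top\\ \ast&-2I}U_2,
\]
where $P$ is positive definite. We use only its quadratic form,
\begin{equation}\label{eq:form}
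\xi^\top M\xi=2\xi_0^\top P(A_H\xi_0+W\xi_k)+2\sum_{i=1}^k(\xi_i-Q_1^i\xi_{i-1})^\top(Q_2^i\xi_{i-1}-\xi_i).
\end{equation}

The three convex conditions of \cite{yin} share one border, which we treat once.

\begin{lemma}\label{lem:border}
Let $\mu,\gamma>0$, let $X\in\mathbb R^{n\times n}$ satisfy $X\ge\gamma\mu I$, and suppose that
\[
\mathcal L(X,N):=\bbm{-\mu I&\bbm{X&0}\\ \ast&N}\le0.
\]
Then $\zeta^\top N\zeta\le-\gamma z^\top Xz$ for every vector $\zeta$, where $z\in\mathbb R^n$ is the first block of $\zeta$.
\end{lemma}

\begin{proof}
Evaluation at $(\gamma z,\zeta)$ gives $\zeta^\top N\zeta\le\mu\gamma^2\|z\|^2-2\gamma z^\top Xz\le-\gamma z^\top Xz$.
\end{proof}

\section{Main result}\label{sec:main}

We first derive the trajectory estimates from the basic inequality. We then show that each convex condition implies that inequality. The heading of each theorem lists the statements of \cite{yin} that it covers.

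\subsection{Contractive neural ordinary differential equation}

\begin{definition}
Let $\mathcal C\subseteq\mathcal D$ be a set on which \eqref{eq:node} is forward complete and forward invariant. The NODE is \emph{contractive} in $\mathcal C$ if, for some $c,\omega>0$, any two solutions starting in $\mathcal C$ satisfy $\|x(t)-y(t)\|\le ce^{-\omega t}\|x(0)-y(0)\|$ for all $t\ge0$.
\end{definition}

\begin{theorem}[{\cite[Thms.~3.2, 3.4, 3.14, Props.~3.7, 3.8, Lem.~3.9]{yin}}]\label{thm:main}
Let $\underline p,\overline p,\gamma>0$ and $\underline pI\le P\le\overline pI$, and suppose that
\begin{equation}\label{eq:basic}
M+\BD(\gamma P,0)\le0.
\end{equation}
Let $x(t),y(t)\in\mathcal D$ for $0\le t<T\le\infty$. Then the estimate
\begin{equation}\label{eq:bound}
\|x(t)-y(t)\|\le\sqrt{\overline p/\underline p}\,\Big(e^{-\gamma t/2}\|x(0)-y(0)\|+\frac{2\delta}{\gamma}\big(1-e^{-\gamma t/2}\big)\Big)
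\end{equation}
holds on $[0,T)$ in each of the following cases. In (ii) and (iii) we assume $\|\varepsilon\|\le\epsilon$ on $\mathcal D$.
\begin{enumerate}
\item[(i)] Both $x$ and $y$ solve \eqref{eq:node}, and $\delta=0$. In particular, the NODE is contractive in $\mathcal C$.
\item[(ii)] $x$ solves \eqref{eq:true}, $y$ solves \eqref{eq:node}, and $\delta=\epsilon$.
\item[(iii)] $x$ solves \eqref{eq:true}, $y\equiv x^*$ is an equilibrium of \eqref{eq:true}, and $\delta=2\epsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\xi_i=w^i(x)-w^i(y)$. Then $\dot\xi_0=A_H\xi_0+W\xi_k+\nu$, where $\nu$ equals $0$, $\varepsilon(x)$ or $\varepsilon(x)-\varepsilon(x^*)$, respectively. In each case $\|\nu\|\le\delta$. By \eqref{eq:nn}, the two inputs of $\phi^i$ differ by $W^i\xi_{i-1}$ and its two outputs by $\xi_i$. Hence the sum in \eqref{eq:form} is nonnegative, by \eqref{eq:sector} applied to each neuron. With $r=\|\xi_0\|_P$ and $\rho=2\delta\sqrt{\overline p}/\gamma$, condition \eqref{eq:basic} gives
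\begin{equation}\label{eq:decay}
\xi_0^\top P\dot\xi_0\le\tfrac12\xi^\top M\xi+r\|\nu\|_P\le-\tfrac\gamma2\,r(r-\rho).
\end{equation}

Put $h(t)=e^{\gamma t/2}(r(t)-\rho)$. Where $r=0$, we have $h\le-\rho\le h(0)$. Where $r>0$, the left side of \eqref{eq:decay} is $r\dot r$, so $\dot h\le0$. Thus the continuous function $h$ is nonincreasing on every interval on which it exceeds $h(0)$, and so it never exceeds $h(0)$. This means
\[
r(t)\le e^{-\gamma t/2}r(0)+\rho(1-e^{-\gamma t/2}).
\]
Since $\sqrt{\underline p}\,\|\xi_0\|\le r\le\sqrt{\overline p}\,\|\xi_0\|$, we obtain \eqref{eq:bound}.
\end{proof}

Condition \eqref{eq:basic} contains the product $\gamma P$. For fixed feedback gains, the next condition is jointly convex in $P$ and $\mu$.

\begin{theorem}[{\cite[Thms.~3.3, 3.6]{yin}}]\label{thm:convex}
Let $\underline p,\overline p,\mu>0$ and $\underline pI\le P\le\overline pI$. If $\mathcal L(P,M)\le0$, then \eqref{eq:basic} and the conclusions of Theorem~\ref{thm:main} hold with $\gamma=\underline p/\mu$.
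\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:border} with $X=P$ and $N=M$.
\end{proof}

\subsection{Neural network based controller design}

The gain $H$ is now to be determined. Throughout this subsection, $\underline s,\overline s,\mu$ are positive numbers, $S$ satisfies $\underline sI\le S\le\overline sI$, and $Y$ is a matrix of the size of $H$. We set
\begin{equation}\label{eq:vars}
P=S^{-1},\qquad H=YS^{-1},\qquad\gamma=\underline s/\mu,\qquad\underline p=1/\overline s,\qquad\overline p=1/\underline s,
\end{equation}
and $G=(AS+gY)+(AS+gY)^\top$. With these values, the right side of \eqref{eq:bound} in case (iii) tends to $\frac{4\epsilon\mu}{\underline s}\sqrt{\overline s/\underline s}$, which is the radius given in \cite{yin}.

Both design LMIs have the form $\mathcal L(S,N)\le0$. Given any $\xi$, put $z=P\xi_0$, so that
\begin{equation}\label{eq:z}
Sz=\xi_0,\qquad z^\top Sz=\xi_0^\top P\xi_0,\qquad z^\top Gz=2\xi_0^\top PA_H\xi_0.
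\end{equation}
By Lemma~\ref{lem:border}, every $\zeta$ with first block $z$ satisfies $\zeta^\top N\zeta\le-\gamma\xi_0^\top P\xi_0$. To prove \eqref{eq:basic}, it is therefore enough to find one such $\zeta$ with
\begin{equation}\label{eq:goal}
\xi^\top M\xi\le\zeta^\top N\zeta.
\end{equation}

\subsubsection{Hopfield (single-layer) neural network case}
Here \eqref{eq:goal} can be met with equality.

\begin{theorem}[{\cite[Thm.~3.12]{yin}}]\label{thm:hopfield}
Let $k=1$, $K_1^1=\alpha I$, $K_2^1=\beta I$ and $d=\beta-\alpha>0$. Suppose that $\mathcal L(S,N)\le0$, where
\[
N=\bbm{G-\frac{2\alpha\beta}{d^2}WW^\top&\frac{\alpha+\beta}{d}W+d\,SW^{1\top}\\ \ast&-2I}.
\]
Then \eqref{eq:basic} and the conclusions of Theorem~\ref{thm:main} hold with the values \eqref{eq:vars}.
\end{theorem}

\begin{proof}
Put $a=W^1\xi_0$, $q=W^\top z$ and $\theta=\xi_1-\alpha a$. Take $\zeta=(z,\zeta_1)$ with $\zeta_1=\theta+\frac\alpha dq$. Then
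\begin{align*}
\zeta^\top N\zeta-z^\top Gz
&=2d\,a^\top\zeta_1+2\big(\zeta_1-\tfrac\alpha dq\big)^\top\big(\tfrac\beta dq-\zeta_1\big)\\
&=2a^\top(d\theta+\alpha q)+2\theta^\top(q-\theta)\\
&=2q^\top(\theta+\alpha a)+2\theta^\top(da-\theta)\\
&=2q^\top\xi_1+2(\xi_1-\alpha a)^\top(\beta a-\xi_1).
\end{align*}
By \eqref{eq:form} and \eqref{eq:z}, this says that $\zeta^\top N\zeta=\xi^\top M\xi$.
\end{proof}

\subsubsection{Multilayer neural network case}
Let $\underline\lambda$ be the smallest eigenvalue of the symmetric matrix $Q_1^{1\top}Q_2^1=W^{1\top}K_1^1K_2^1W^1$. For $j=1,2$, let $\hat Q_j=\BD(Q_j^2,\dots,Q_j^k)$.

\begin{theorem}[{\cite[Thm.~3.15]{yin}}]\label{thm:multi}
Let $k\ge2$ and $\underline\lambda\ge0$; the latter holds whenever $K_1^1\ge0$. Suppose that $\mathcal L(S,N)\le0$, where
\begin{gather*}
N=U_1^\top\bbm{G&W\\ \ast&0}U_1+U_2^\top\bbm{\bar X&\tilde X\\ \ast&-2I}U_2,\\
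\bar X=-2\,\BD\big(\underline s\,\underline\lambda S,\ \hat Q_1^\top\hat Q_2\big),\qquad
\tilde X=\BD\big(S(Q_1^1+Q_2^1)^\top,\ (\hat Q_1+\hat Q_2)^\top\big).
\end{gather*}
Then \eqref{eq:basic} and the conclusions of Theorem~\ref{thm:main} hold with the values \eqref{eq:vars}.
\end{theorem}

\begin{proof}
Take $\zeta=(z,\xi_1,\dots,\xi_k)$. By \eqref{eq:z}, the two sides of \eqref{eq:goal} agree term by term, except for the term coming from the first block of $\bar X$. Thus
\[
\zeta^\top N\zeta-\xi^\top M\xi=2\xi_0^\top\big(Q_1^{1\top}Q_2^1-\underline\lambda\,\underline sP\big)\xi_0\ge0,
\]
because $\underline sP\le I$ and $\underline\lambda\ge0$ give $\underline\lambda\,\underline sP\le\underline\lambda I\le Q_1^{1\top}Q_2^1$.
\end{proof}

\begin{remark}\label{rem:sign}
The hypothesis $\underline\lambda\ge0$ is not written in \cite[Thm.~3.15]{yin}. That paper works with tanh activations and takes the sector bounds from the range of the derivative. Then $0\le K_1^1\le K_2^1$, and the hypothesis is automatic. Its definition of a sector bound also admits $\alpha<0<\beta$, and in that generality the statement is false, as Example~\ref{ex:counter} shows. Theorems~\ref{thm:main}, \ref{thm:convex} and \ref{thm:hopfield} need no sign condition.
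\end{remark}

\begin{remark}
Sectors of any sign can still be handled by a different LMI, obtained from \eqref{eq:form} by a loop transformation. Make the invertible substitution $\xi_0=Sz$, $\xi_i=Q_1^i\xi_{i-1}+\theta_i$. Then \eqref{eq:basic} says exactly that
\[
z^\top(G+\gamma S)z+2z^\top W\xi_k+2\sum_{i=1}^k\theta_i^\top\big((Q_2^i-Q_1^i)\xi_{i-1}-\theta_i\big)\le0
\]
for all $(z,\theta_1,\dots,\theta_k)$. Each $\xi_i$ is affine in $S$ and enters linearly. For fixed $\gamma$ and $W$, this is therefore an LMI in $(S,Y)$.
\end{remark}

\section{Examples}\label{sec:ex}

Both examples can be checked by hand. In each, $\mathcal C=\mathcal D=\mathbb R^n$, all biases vanish, and $W_u=0$.

\subsubsection{Hopfield (single-layer) neural network case}
The first example illustrates the test vector of Theorem~\ref{thm:hopfield}.

\begin{example}
Let $n=m_1=1$, $A=0$, $g=W^1=W^2=1$ and $\varphi(v)=v+2\tanh v$, with sector $[1,3]$. Choose $S=\underline s=\overline s=\mu=1$ and $Y=-15/4$. The quadratic form of $\mathcal L(S,N)$ at $(\eta,z,\zeta_1)$ is $-(\eta-z)^2-2(\zeta_1-2z)^2$, so the LMI holds. The test vector is $\zeta=(\xi_0,\xi_1-\frac12\xi_0)$, and
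\[
\zeta^\top N\zeta=\xi^\top M\xi=-\xi_0^2-2\big(\xi_1-\tfrac52\xi_0\big)^2.
\]
This confirms \eqref{eq:basic} with $P=\gamma=1$.
\end{example}

\subsubsection{Multilayer neural network case}
The second example shows that Theorem~\ref{thm:multi} fails without its sign condition.

\begin{example}\label{ex:counter}
Let $n=k=2$ and $m_1=m_2=1$. Use tanh in both layers, with the valid sector bound $[-1,1]$, and take
\[
A=-2I,\qquad g=\bbm{0\\1},\qquad W^1=\bbm{3&0},\qquad W^2=1,\qquad W^3=\bbm{1\\0}.
\]
Here $W_u=0$ minimizes the norm of $W$, as required in \cite{yin}, and $\underline\lambda=-9$. Choose $S=I$, $\underline s=1/9$, $\overline s=\mu=1$ and $Y=0$. Then $G=-4I$, $\bar X=2I$ and $\tilde X=0$. The quadratic form of $\mathcal L(S,N)$ at $(\eta,z,\xi_1,\xi_2)$ is
\[
-\|\eta-z\|^2-\|z-W\xi_2\|^2-\xi_2^2\le0,
\]
so every other hypothesis of Theorem~\ref{thm:multi} holds. The closed-loop NODE is
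\[
\dot x_1=-2x_1+\tanh(\tanh 3x_1),\qquad\dot x_2=-2x_2.
\]
The right side of the first equation vanishes at $0$, has derivative $1$ there, and is negative at $x_1=1$. It therefore has another zero in $(0,1)$. The NODE has two distinct equilibria and is not contractive.
\end{example}

\section{Conclusion}\label{sec:con}

The analysis and design conditions of \cite{yin} all bound the same quadratic form \eqref{eq:form}, and one test vector shows this for each of them. A single scalar estimate then yields contraction, the distance to the true trajectory, and the distance to an unknown equilibrium, within the region where the sector and approximation bounds hold. The only hypothesis added to the printed statements is $\underline\lambda\ge0$ in the multilayer design theorem. It is automatic for nonnegative sectors and cannot be omitted in general.

\begin{thebibliography}{99}

\bibitem{yin} H.~Yin, C.~De Persis, B.~Jayawardhana, and S.~S\'anchez Escalonilla Plaza, ``Neural network based control of unknown nonlinear systems via contraction analysis,'' arXiv:2505.16511, 2025.

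\bibitem{chen} R.~T.~Q. Chen, Y.~Rubanova, J.~Bettencourt, and D.~Duvenaud, ``Neural ordinary differential equations,'' in \emph{Advances in Neural Information Processing Systems}, vol.~31, 2018.

\bibitem{lohmiller} W.~Lohmiller and J.-J.~E. Slotine, ``On contraction analysis for non-linear systems,'' \emph{Automatica}, vol.~34, no.~6, pp.~683--696, 1998.

\bibitem{bullo} F.~Bullo, \emph{Contraction Theory for Dynamical Systems}, ed.~1.2. Kindle Direct Publishing, 2024.

\bibitem{dalto} L.~D'Alto and M.~Corless, ``Incremental quadratic stability,'' \emph{Numerical Algebra, Control and Optimization}, vol.~3, pp.~175--201, 2013.

\bibitem{giaccagli} M.~Giaccagli, V.~Andrieu, S.~Tarbouriech, and D.~Astolfi, ``LMI conditions for contraction, integral action, and output feedback stabilization for a class of nonlinear systems,'' \emph{Automatica}, vol.~154, 111106, 2023.

\bibitem{davydov} A.~Davydov and F.~Bullo, ``Exponential stability of parametric optimization-based controllers via Lur'e contractivity,'' \emph{IEEE Control Systems Letters}, vol.~8, pp.~1277--1282, 2024.

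\bibitem{shima} R.~Shima, A.~Davydov, and F.~Bullo, ``Contractivity analysis and control design for Lur'e systems: Lipschitz, incrementally sector bounded, and monotone nonlinearities,'' arXiv:2503.20177, 2025.

\bibitem{hairer} E.~Hairer, S.~P. N{\o}rsett, and G.~Wanner, \emph{Solving Ordinary Differential Equations I: Nonstiff Problems}, 2nd~ed. Springer, 1993.

\bibitem{hashemi} N.~Hashemi, J.~Ruths, and M.~Fazlyab, ``Certifying incremental quadratic constraints for neural networks via convex optimization,'' arXiv:2012.05981, 2020.

\bibitem{martinelli} D.~Martinelli, C.~L. Galimberti, I.~R. Manchester, L.~Furieri, and G.~Ferrari-Trecate, ``Unconstrained parametrization of dissipative and contracting neural ordinary differential equations,'' arXiv:2304.02976, 2023.

\bibitem{gokhale} A.~Gokhale, A.~V. Proskurnikov, Y.~Kawano, and F.~Bullo, ``A nonlinear separation principle via contraction theory: Applications to neural networks, control, and learning,'' arXiv:2604.15238, 2026.

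\bibitem{boyd} S.~Boyd, L.~El Ghaoui, E.~Feron, and V.~Balakrishnan, \emph{Linear Matrix Inequalities in System and Control Theory}. SIAM, 1994.

\bibitem{khalil} H.~K. Khalil, \emph{Nonlinear Systems}, 3rd~ed. Prentice Hall, 2002.

\bibitem{holicki} T.~Holicki and C.~W. Scherer, ``Revisiting and generalizing the dual iteration for static and robust output-feedback synthesis,'' arXiv:2007.00965, 2020.

\end{thebibliography}

\end{document}
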